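\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Mem}{\operatorname{Mem}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\sprod}[1]{\langle #1\rangle}
\newcommand{\St}{\mathsf{S}}

\title{How Much Is a Time Step Worth? Memory and VC Dimension of\\ Recurrent Spiking Neural Networks in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spiking neural networks (SNNs) are expected to pay off mainly on temporal data, but it has not been known how their capacity grows with time. We settle this question, up to logarithmic factors, for the discrete-time leaky integrate-and-fire (LIF) model with arbitrary recurrent connections, real parameters and input sequences. For networks of size $W$ that run for $T$ steps with membrane time constants at most $\tau$, the largest VC dimension is
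\[
\widetilde\Theta\Big(\min\big\{WT,\; W^{7/4}\sqrt T,\; W^2\tau\big\}\Big).
\]
Behind this formula is a limit on memory. Although membrane potentials are real numbers, the number of bits about them that spikes can reveal in $T$ steps is $\widetilde\Theta(W\min\{\sqrt T,\tau\})$. At fixed size, the largest capacity is therefore $T^{1/2+o(1)}$ when the leak is learnable, and it is polylogarithmic in $T$ when the time constants are bounded. Recurrent ReLU networks, by comparison, reach capacity linear in $T$.
\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) communicate by binary events and keep their state in analog membrane potentials. The version most often trained in practice is the discrete-time leaky integrate-and-fire (LIF) model, frequently with recurrent connections and learnable time constants \citep{neftci,fang,eshraghian}. \citet{nguyen} began a systematic study of its expressivity. For feedforward networks with static inputs, they showed that a first-layer neuron produces only $O(T^2)$ of the $2^T$ conceivable spike trains of length $T$. They asked what the latency $T$ contributes to computational capacity, and they identified dynamic tasks as a promising setting that lacks a theory.

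The standard measure of capacity is the VC dimension, which governs both how many labels a model can fit and how many samples it needs to generalize \citep{blumer}. For ReLU networks it is known almost exactly in terms of size and depth \citep{bhlm}. For a recurrent LIF network of size $W$, unrolling in time gives the upper bound $O(WT\log(WT))$. It is not clear whether such linear growth in $T$ can occur. A membrane potential can hold arbitrarily many digits, but between spikes the dynamics never magnify a difference of potentials, so these digits cannot be shifted into view one after another.

We show that the digits can be read, but only slowly, and we determine the resulting capacity.

\paragraph{Contributions.}
Let $W$ count neurons and synapses, and let $\tau$ bound the membrane time constants.
\begin{itemize}
\item We prove that, up to logarithmic factors, the spikes of a recurrent LIF network can reveal $W\min\{\sqrt T,\tau\}$ bits of its state in $T$ steps, and no more (Theorem~\ref{thm:mem}). This also bounds the number of regions in input space (Theorem~\ref{thm:regions}).
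\item Our main result determines the largest VC dimension in all three parameters at once. Up to logarithmic factors it equals $\min\{WT,W^{7/4}\sqrt T,W^2\tau\}$ (Theorem~\ref{thm:vc}). The upper bound needs no assumption on norms, margins or precision.
\item We show that growth like $\sqrt T$ requires both the leak and the subtractive reset. If either is removed, the VC dimension is polylogarithmic in $T$ (Proposition~\ref{prop:variants}).
\end{itemize}

\paragraph{Related work.}
The closest counting results are those of \citet{nguyen} and \citet{yang}. The latter proves that one LIF neuron with a prescribed input sequence has at most $1+T(T+1)/2$ spike patterns as its initial potential varies. Neither allows feedback between neurons, which we show can raise the count to $2^{c\sqrt T}$. \citet{lima} obtain polynomial counts for closely related autonomous networks under an injectivity assumption. Regions of single-spike networks are counted by \citet{singh} and \citet{dold}, and \citet{hundrieser} study the representation of maps between spike trains.

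VC bounds for spiking neurons go back to \citet{zador} and \citet{maass}. \citet{zhang} give norm-dependent Rademacher bounds for layered SNNs, and \citet{kong} treat feedforward Heaviside networks with additional linear units. For recurrent artificial neural networks (ANNs), \citet{koiran} prove the upper bound $O(W^2T)$ for piecewise polynomial activations, a class in which order $WT$ is attained. For threshold units without analog state they prove $O(\min\{WT\log(WT),\,W^2+W\log(WT)\})$. To our knowledge, no bound sublinear in $T$ was available for recurrent LIF networks.

Our proofs use several known ideas. Counting sign vectors and extracting bits from weights are the usual tools for VC bounds \citep{goldberg,bmm,bhlm}. Lemma~\ref{lem:scales}(i) is a variant of a lemma of Goemans on geometrically decreasing signed sums \citep[see][]{radzik}. Our doubling of time windows resembles the bound of \citet{gusfield} for parametric shortest paths, and our batching of comparisons is in the spirit of \citet{megiddo}.

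\section{The recurrent network model and its capacity}\label{sec:model}

Throughout, $H=\mathbf 1_{[0,\infty)}$, $[n]=\{1,\dots,n\}$, logarithms are binary, $T\ge2$ and $\tau\in[2,\infty]$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\begin{definition}[Recurrent discrete-time LIF-SNN]\label{def:model}
A network with $N$ neurons maps an input sequence $x=(x(t))_{t\in[T]}\in\R^{\nin\times T}$ to \textbf{spikes} $s(t)\in\{0,1\}^N$ and \textbf{membrane potentials} $u(t)\in\R^N$ by
\begin{equation}\label{eq:lif}
\begin{cases}
v_i(t)=\beta_iu_i(t-1)+\big(Ax(t)+Fs(t)+Rs(t-1)\big)_i+b_i,\\
s_i(t)=H\big(v_i(t)-\vartheta_i\big),\\
u_i(t)=v_i(t)-\vartheta_is_i(t).
\end{cases}
\end{equation}
Here $F$ is strictly lower triangular, $\vartheta_i>0$, $\beta_i\in[0,1]$, and $s(0)=0$ unless stated otherwise. An \textbf{architecture} specifies the entries of $A,F,R$ that may be nonzero, called synapses. Its \textbf{size} is the number of neurons plus the number of synapses. The network has \textbf{time constants at most $\tau$} if $\beta_i\le1-1/\tau$ for all $i$. For $\tau=\infty$ this is no restriction.
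\end{definition}

\begin{remark}[Feedforward networks]
The model of \citet{nguyen} is the case in which $R=0$, the matrices $A$ and $F$ are layered, and $x(t)$ does not depend on $t$ (direct encoding).
\end{remark}

We use their membrane potential decoder $f(x)=\sum_{t=1}^Ta_t(\sprod{V,s(t)}+V_0)$. The temporal weights $a_t$ are arbitrary but fixed, with $a_T\neq0$. This covers spike counts, leaky averages and readout at the last step. We do not train the $a_t$, since that would add $T$ parameters to the model. Everything else is trainable: the synaptic weights, $b$, $\vartheta$, $\beta$, $u(0)$, $V$ and $V_0$.

\begin{definition}[Memory and VC dimension]
Consider networks of size at most $W$ with time constants at most $\tau$.
\begin{itemize}
\item $\Mem(W,T,\tau)$ is the logarithm of the largest number of spike patterns $(s(t))_{0\le t\le T}$ that one network produces on one input sequence, as $(u(0),s(0))$ ranges over $\R^N\times\{0,1\}^N$.
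\item $\VC(W,T,\tau)$ is the largest $m$ for which some architecture shatters $m$ input sequences, that is, realizes all $2^m$ labelings of them by classifiers $H\circ f$.
\end{itemize}
\end{definition}

\section{Partitioning complexity of recurrent LIF-SNNs}\label{sec:patterns}

\subsection{Elementary properties}

Put $z_i(t)=u_i(t)+\vartheta_is_i(t)-\vartheta_i$. Then \eqref{eq:lif} becomes
\begin{equation}\label{eq:normal}
z_i(t)=\beta_iz_i(t-1)+y_i(t)+\sprod{r_i,\sigma_i(t)},\qquad s_i(t)=H(z_i(t))\qquad(t\ge1),
\end{equation}
where $y_i(t)=(Ax(t))_i+b_i-(1-\beta_i)\vartheta_i$. The vector $\sigma_i(t)\in\{0,1\}^{k_i}$ lists the spikes that reach neuron $i$ at time $t$, and $r_i$ lists their weights. The reset is included as the entry $s_i(t-1)$ with weight $-\beta_i\vartheta_i$. The \emph{fan-ins} $k_i$ satisfy $k_i\ge1$ and $\sum_ik_i\le W$. If the \emph{events} $(t,i)$ are ordered lexicographically, $\sigma_i(t)$ depends only on spikes that precede $(t,i)$.

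For upper bounds we may assume that all $\beta_i$ are positive (Appendix~\ref{app:tools}). Write $\lambda_i=1/\beta_i$. Fix a network, an input and a window of integer times $I=(t_0,t_0+n]\subseteq(0,T]$. A \emph{state} is any pair $(z(t_0),s(t_0))\in\R^N\times\{0,1\}^N$. Let $\Pat_I$ be the set of patterns $(s(t))_{t_0\le t\le t_0+n}$ produced by all states.

Every binary array $\pi$ of this shape determines vectors $\sigma_i^\pi(t)$ and the \emph{cuts}
\begin{equation}\label{eq:cuts}
h_i^\pi(t)=-\sum_{t_0<t'\le t}\lambda_i^{t'-t_0}\big(y_i(t')+\sprod{r_i,\sigma_i^\pi(t')}\big),\qquad t\in I.
\end{equation}
These generalize the shifts of \citet{nguyen}. As long as the spikes follow $\pi$, we have $z_i(t)=\beta_i^{t-t_0}(z_i(t_0)-h_i^\pi(t))$. By induction over events, a state with $s(t_0)=\pi(t_0)$ therefore produces $\pi$ if and only if
\begin{equation}\label{eq:box}
H\big(z_i(t_0)-h_i^\pi(t)\big)=\pi_i(t)\qquad\text{for all }i\in[N],\ t\in I.
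\end{equation}
So the patterns partition the potentials into boxes. Each cut may depend on the whole earlier activity of the network.

\subsection{A square-root law for memory}

A \emph{query} to neuron $i$ is a question ``is $z_i(t_0)\ge h_i^\pi(t)$?'' with $\pi\in\Pat_I$ and $t\in I$. The network itself asks $n$ successive queries per neuron. Our key observation is that far fewer rounds suffice if polynomially many queries may be asked at once.

\begin{lemma}[Few rounds suffice]\label{lem:rounds}
Fix a network with time constants at most $\tau$, an input, a window $I$ of length $n$, and a partition of the neurons into groups. There is a deterministic procedure that, given $s(t_0)$, finds the pattern produced by an unknown state. In each round it selects one group and asks at most $2T(T+2)$ simultaneous queries to each of its neurons. A group of total fan-in $k$ is selected at most
\[
C\min\big\{k+\sqrt{kn},\;k\tau\log^2T\big\}
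\]
times.
\end{lemma}

\begin{proof}[Proof sketch]
We simulate the network until we meet a cut that the answers so far do not decide. We then query a net of the possible cuts at every future time. If the next interruption comes within $\ell$ steps, some signed sum of $\ell$ steps of synaptic input must live on a new and much smaller scale. Such sums have only $O(k\ell)$ scales, and at most $n/\ell$ interruptions come after a longer wait. Balancing the two counts gives $\sqrt{kn}$. The leak forces the scales further apart, which gives the second bound. The full proof is in Appendix~\ref{app:rounds}.
\end{proof}

\begin{theorem}[Memory]\label{thm:mem}
For all $W,T\ge C$ and $\tau\in[2,\infty]$,
\[
c\,W\min\{\sqrt T,\tau\}\;\le\;\Mem(W,T,\tau)\;\le\;C\,W\min\{\sqrt T,\ \tau\log^2T\}\,\log T .
\]
The lower bound holds with binary input sequences.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:rounds} and the lower bound in Appendix~\ref{app:small}.

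\begin{remark}[Recall takes quadratic time]
Suppose a network receives one of $2^\nu$ sequences, followed by a fixed cue of length $T$, and its spikes during the cue identify the sequence. Then $\nu\le\Mem(W,T,\tau)$. At fixed size this forces $T=\Omega(\nu^2/\log^2\nu)$. If $\tau<\infty$ is also fixed, it forces $T\ge2^{\Omega(\nu^{1/3})}$. A recurrent ReLU network of constant size needs only $O(\nu)$ steps, since it can operate a stack \citep{siegelmann}.
\end{remark}

\subsection{Input space partitioning}

Let an affine encoder $E:\R^d\to\R^{\nin\times T}$ turn data into input sequences. Direct encoding is one example. An \emph{activation region} is a maximal nonempty set of points of $\R^d$ that lead to the same spike pattern. The output is constant on each region.

\begin{theorem}[Number of regions]\label{thm:regions}
A network of size $W$ with time constants at most $\tau$ and an affine encoder has at most
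\[
2^{\,C\,dW\min\{\sqrt T,\ \tau\log^3T\}\log T}
\]
activation regions. Conversely, for $T\ge C$ and $d=1$, some network of constant size with time constants at most $\tau$ and an affine encoder has at least $2^{c\min\{\sqrt T,\tau\}}$ regions.
\end{theorem}

The proof is in Appendices~\ref{app:classes} and~\ref{app:small}.

\section{The VC dimension of recurrent LIF-SNNs}\label{sec:vc}

\begin{theorem}[VC dimension]\label{thm:vc}
For all $W,T\ge C$ and $\tau\in[2,\infty]$,
\[
\frac{c}{\log T}\min\big\{WT,\,W^{7/4}\sqrt T,\,W^2\tau\big\}\;\le\;\VC(W,T,\tau)\;\le\;C\log(WT)\,\min\big\{WT,\,W^{7/4}\sqrt T,\,W^2\tau\log^3T\big\}.
\]
Moreover, $\VC(W,T,\tau)\ge cW\min\{\sqrt T,\tau\}$, even if only binary input sequences are allowed.
\end{theorem}

\begin{proof}[Proof sketch]
We ignore logarithms. For the upper bound, cut time into windows of length $n$. By Theorem~\ref{thm:mem}, a window admits $2^{W\sqrt n}$ patterns. Repeatedly doubling the window length shows that $W\cdot W\sqrt n$ bits about the parameters determine these patterns and the order of their cuts, for all sample inputs at once. Lemma~\ref{lem:rounds} then finds the actual patterns in $\sqrt{Wn}$ rounds per window, at a cost of $W$ bits per round. The total is $W^2\sqrt n+(T/n)W\sqrt{Wn}$, which is of order $W^{7/4}\sqrt T$ for $n=T/\sqrt W$.

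For the lower bound, each of about $W$ weights stores $Wn$ bits, and the input selects a weight to decode. Decoding has $\sqrt W$ phases. In each phase a reader neuron receives a magnified copy of the weight. The bits found so far are recalled from $W$ storage neurons and cancelled exactly, and the reader extracts $\sqrt W n$ new bits. This takes $\sqrt Wn^2+Wn$ steps in total and needs time constants of order $n$. The full proofs are in Appendices~\ref{app:vcupper} and~\ref{app:large}.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Latency & $T\le W^{3/2}$ & $W^{3/2}\le T\le\sqrt W\,\tau^2$ & $T\ge\sqrt W\,\tau^2$\\
\midrule
VC dimension & $WT$ & $W^{7/4}\sqrt T$ & $W^2\tau$\\
\bottomrule
\end{tabular}
\caption{The three regimes for $\tau\ge\sqrt W$, up to logarithmic factors. For $\tau<\sqrt W$ the middle regime is absent and the transition is at $T=W\tau$.}
\end{table}

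\begin{remark}[Comparison with ReLU]
ReLU networks with $W$ weights and $L$ layers reach VC dimension $WL$ up to a logarithm \citep{bhlm}. By this measure a time step of an SNN is worth a ReLU layer until $T\approx\min\{W^{3/2},W\tau\}$, and less afterwards. For long sequences the time constant takes over the role of depth. The resulting sample complexity, at fixed accuracy and confidence, is $O(W^2\tau\log^4(WT))$ for every data distribution.
\end{remark}

The gain from a large $\tau$ is not explained by slow forgetting alone, since it disappears when there is no leak at all.

\begin{proposition}[Leak and reset]\label{prop:variants}
Consider an architecture of size $W$.
\begin{enumerate}
\item[(i)] If all $\beta_i$ are fixed to $1$, its VC dimension is $O(W^2\log T)$.
\item[(ii)] If the last line of \eqref{eq:lif} is replaced by the reset to zero $u_i(t)=(1-s_i(t))v_i(t)$, its VC dimension is $O(W^2\log^2T)$, even with learnable $\beta_i\in[0,1]$.
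\end{enumerate}
\end{proposition}

\section{Conclusion}

We have determined, up to logarithmic factors, how size, latency and membrane time constants together set the memory and the VC dimension of discrete-time LIF networks. Additional time steps first help linearly, then like a square root, and finally only polylogarithmically.

The results have three limitations. Like other bit-extraction arguments, our lower bounds use exact arithmetic and finely tuned parameters, so they do not show what training or noisy hardware attains. They are reached by particular architectures, and we do not determine the capacity of, for instance, fully connected networks. Finally, the lower bound in Theorem~\ref{thm:regions} uses a time-dependent encoder. We do not know whether the exponent $1/2$ is attained under direct encoding.

\appendix

\section{Roadmap to the appendix}

Appendix~\ref{app:upper} contains the upper bounds. It first treats a fixed network (\ref{app:rounds}), then lets the parameters vary (\ref{app:classes}), and then derives the VC bounds (\ref{app:vcupper}). Appendix~\ref{app:lower} contains the constructions and can be read independently. The only external result needed is the sign-counting bound \eqref{eq:warren}.

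\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Two preliminary facts}\label{app:tools}

\paragraph{Sign vectors.}
Any $M\ge P$ real polynomials of degree at most $D\ge1$ in $P$ variables take at most $(8eDM/P)^P$ sign vectors in $\{-1,0,1\}^M$ \citep{warren,goldberg}. For $M<P$ there are at most $3^P$. Hence for every $M\ge1$ the number of sign vectors is at most
\begin{equation}\label{eq:warren}
(8eDM)^P .
\end{equation}

\paragraph{Positive leak parameters.}
Consider finitely many runs of a network. Raise all biases by a small $\delta>0$. Along the original spike patterns, each $v_i(t)$ increases by an amount in $[\delta,T\delta]$. For small $\delta$ the patterns are therefore unchanged, and no $v_i(t)$ equals its threshold. The patterns then also survive replacing every $\beta_i=0$ by a sufficiently small positive number. In each count below, one network is involved in only finitely many runs, one per sample or one per pattern. So we may assume $\beta_i>0$.

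\subsection{Proof of Lemma~\ref{lem:rounds} and of the memory bound}\label{app:rounds}

For $\lambda\ge1$ and $r\in\R^k$ let
\[
\Delta_\ell=\Big\{\sum_{j=0}^{\ell-1}\lambda^j\sprod{r,e_j}\;:\;e_j\in\{-1,0,1\}^k\Big\}.
\]
The next lemma limits the number of scales in this set, uniformly in $\lambda$ and $r$.

\begin{lemma}[Few scales]\label{lem:scales}
Let $G\ge3$ and $S,\ell\le G$ be positive integers, and let $d_1,\dots,d_S>0$.
\begin{enumerate}
\item[(i)] If $d_\nu\in\Delta_\ell$ and $d_{\nu+1}\le d_\nu/G$ for all $\nu$, then $S\le3k\ell$.
\item[(ii)] If $\lambda\ge e^{1/\tau}$ with $\tau<\infty$, and $d_\nu\in\Delta_{2\ell}$ and $d_{\nu+1}\le d_\nu/(G\lambda^\ell)$ for all $\nu$, then $S\le18k\tau\log G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a number an \emph{$L$-form} if it equals $\sum_{j=0}^{L-1}\lambda^j\sprod{r,e_j}$ for integer vectors $e_j$ with entries of modulus at most $G^2$. There are at most $(2G^2+1)^{kL}\le G^{3kL}$ such numbers.

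Let $\mathcal A\subset\R$ be a finite set whose distinct elements are at distances in $[1,D]$, and suppose $d_{\nu+1}\le d_\nu/(D+1)$. Then the $|\mathcal A|^S$ sums $\sum_\nu\alpha_\nu d_\nu$ with $\alpha_\nu\in\mathcal A$ are distinct. Indeed, two sums whose coefficients first differ at $\nu$ are at distance at least $d_\nu\big(1-D\sum_{j=1}^S(D+1)^{-j}\big)>0$.

(i) Take $\mathcal A=\{0,\dots,G-1\}$ and $D=G-1$. All sums are $\ell$-forms, so $G^S\le G^{3k\ell}$.

(ii) Let $q=\lceil\tau\rceil\le2\tau$, so that $\lambda^q\ge2$. Let $\mathcal A$ consist of the subset sums of the powers $\lambda^{qp}$ with integers $p$ such that $0\le qp<\ell$. Each of these powers exceeds the sum of the smaller ones by at least $1$. Hence $|\mathcal A|\ge2^{\ell/q}$, and the distances in $\mathcal A$ lie in $[1,D]$ with $D=2\lambda^\ell$. Note that $D+1\le G\lambda^\ell$. Expanding $\sum_\nu\alpha_\nu d_\nu$ gives powers of $\lambda$ with exponents below $3\ell$ and integer entries of modulus at most $S\ell\le G^2$. So all sums are $3\ell$-forms, and $2^{S\ell/q}\le G^{9k\ell}$.
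\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
Let $G=T+2$.

\textbf{1. The procedure.}
For each neuron $i$, the answers so far confine $z_i(t_0)$ to an interval $K_i$, which is closed on the left and open on the right. Initially $K_i=\R$. Call a cut of neuron $i$ \emph{undecided} if it lies in the interior of $K_i$. For every other cut, the answer to the query is already known.

Process the events in order. At the event $(t,i)$ all earlier spikes are known, so the true cut is known from \eqref{eq:cuts}. If this cut is decided, \eqref{eq:box} gives $s_i(t)$. Otherwise we speak of an \emph{interruption} at $(t,i)$, and we perform the following round for the group of $i$.

For each neuron $i'$ of the group and each $t'\in I$, the \emph{candidates} for $(t',i')$ are the undecided cuts $h_{i'}^\pi(t')$, where $\pi\in\Pat_I$ agrees with all spikes known so far. If there are any, divide their convex hull into $G$ closed intervals of equal length, and query the smallest and the largest candidate in each. This is at most $2GT$ queries per neuron. The current event has exactly one candidate, so the round decides it.

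\textbf{2. Each interruption exhibits a scale.}
Fix a group. Consider an interruption at $(t',i)$ other than the first one of the group, and let $t\le t'$ be the time of the group's previous round. Call $t'-t+1$ the \emph{span} of the interruption. Let $D$ be the diameter of the set of candidates for $(t',i)$ in that previous round.

The true cut $h$ at $(t',i)$ is undecided now, so it was one of these candidates and was not queried. Hence $D>0$, and $h$ lies strictly between two queried candidates at distance at most $D/G$. These two are decided while $h$ is not, so $K_i$ lies between them. Therefore
\begin{equation}\label{eq:shrink}
|K_i|\ge D\ \text{ before that round},\qquad |K_i|\le D/G\ \text{ after it}.
\end{equation}
The sums \eqref{eq:cuts} of two candidates have the same terms $y_i$, and the same vectors $\sigma_i$ at all times before $t$. Consequently
\[
D=\lambda_i^{t-t_0}d\qquad\text{with }d\in\Delta_{t'-t+1},
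\]
where $\Delta$ is formed with $\lambda_i$ and $r_i$.

Now take any subsequence of these interruptions at the same neuron $i$, with data $t_\nu,t'_\nu,D_\nu,d_\nu$. It has at most $n\le G$ members. Every interruption triggers a new round, so $t_{\nu+1}\ge t'_\nu$. Since $K_i$ only shrinks, \eqref{eq:shrink} gives $D_{\nu+1}\le D_\nu/G$. Thus
\begin{equation}\label{eq:decay}
d_{\nu+1}\le\frac{d_\nu}{G\,\lambda_i^{\,t'_\nu-t_\nu}} .
\end{equation}

\textbf{3. The square-root bound.}
Let $\ell\le n$. By \eqref{eq:decay} and Lemma~\ref{lem:scales}(i), at most $3k_i\ell$ interruptions at neuron $i$ have span at most $\ell$. The differences $t'-t$, summed over the interruptions of the group, add up to at most $n$. So at most $n/\ell$ interruptions have span larger than $\ell$. With $\ell=\lceil\sqrt{n/k}\,\rceil$, the number of rounds of the group is at most
\[
1+3k\ell+n/\ell\le4\big(k+\sqrt{kn}\big).
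\]

\textbf{4. The bound from the leak.}
Let $\tau<\infty$. Then $\lambda_i\ge e^{1/\tau}$. For interruptions with span in $(\ell,2\ell]$ we have $d_\nu\in\Delta_{2\ell}$ and $t'_\nu-t_\nu\ge\ell$. By \eqref{eq:decay} and Lemma~\ref{lem:scales}(ii), at most $18k_i\tau\log G$ of them occur at neuron $i$. Sum over the neurons of the group and over the powers of two $\ell<n$. Adding the first interruption and the at most $3k$ interruptions of span $1$ gives $Ck\tau\log^2T$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mem}]
Apply Lemma~\ref{lem:rounds} with each neuron as its own group. A round compares one real number with at most $2T(T+2)$ cuts, so it has at most $2T(T+2)+1$ outcomes. There are at most $C\sum_ik_i\min\{\sqrt n,\tau\log^2T\}$ rounds. The vector $s(t_0)$ and the sequence of outcomes determine the pattern. Hence every window of length $n$ satisfies
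\begin{equation}\label{eq:mu}
\log|\Pat_I|\le\mu(n):=CW\min\{\sqrt n,\ \tau\log^2T\}\log T .
\end{equation}
The theorem is the case $I=(0,T]$.
\end{proof}

\subsection{Letting the parameters vary}\label{app:classes}

From now on in Appendix~\ref{app:upper} we assume, when counting spike patterns, that $T$ is a power of two. Extending the inputs by zeros at most doubles $T$ and does not decrease any count. A \emph{dyadic window} is a window $(j\ell,(j+1)\ell]$ with $j$ an integer and $\ell$ a power of two.

\begin{lemma}[Doubling]\label{lem:classes}
Fix an architecture of size at most $W$. Let its parameters and $m$ input sequences be affine functions of $\theta\in\Theta\subseteq\R^P$, with $0<\beta_i\le1-1/\tau$ on $\Theta$. Let $n\le T$ be a power of two. Then $\Theta$ can be partitioned into at most
\[
2^{\,CP\left(W\min\{\sqrt n,\ \tau\log^3T\}+\log m\right)\log T}
\]
classes with the following property. For each of the $m$ inputs and each dyadic window $I$ of length $n$, the set $\Pat_I$ and the signs of all differences
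\begin{equation}\label{eq:diff}
h_i^\pi(t)-h_i^{\pi'}(t'),\qquad i\in[N],\quad t,t'\in I,\quad\pi,\pi'\in\Pat_I,
\end{equation}
are constant on each class.
\end{lemma}

\begin{proof}
We obtain the property for the lengths $\ell=1,2,4,\dots,n$ in turn, refining the partition each time. Fix a class for length $\ell/2$, an input, and a dyadic window $I$ of length $\ell$. A pattern in $\Pat_I$ restricts to patterns of the two halves of $I$. By \eqref{eq:mu}, $\Pat_I$ is therefore contained in a list of at most $2^{2\mu(\ell)}$ arrays, and this list is the same throughout the class. For $\ell=1$ we start with the single class $\Theta$ and list all $4^N$ arrays.

By \eqref{eq:box}, a listed array $\pi$ belongs to $\Pat_I$ if and only if $h_i^\pi(t)<h_i^\pi(t')$ whenever $t,t'\in I$, $\pi_i(t)=1$ and $\pi_i(t')=0$. So it suffices to refine the class by the signs of the differences \eqref{eq:diff} for all listed $\pi$ and $\pi'$.

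After multiplication by $\beta_i^\ell>0$, each difference is a polynomial in $\theta$ of degree at most $\ell+1$. Over all inputs and windows there are at most $mNT^3\,2^{4\mu(\ell)}$ of them. By \eqref{eq:warren}, the class splits into at most $2^{CP(\mu(\ell)+\log m)}$ parts. Multiplying over the $1+\log n$ lengths, and using $\sum_\ell\sqrt\ell\le4\sqrt n$, proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:regions}]
Apply Lemma~\ref{lem:classes} to the fixed network and the single input $E(\theta)$, with $P=d$ and $n=T$. On each class, the spike pattern belongs to a fixed set of at most $2^{\mu(T)}$ patterns.
\end{proof}

\subsection{Upper bounds on the VC dimension}\label{app:vcupper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:vc}]
Fix an architecture and $m$ inputs. Let $\theta$ collect the $P\le4W$ parameters of \eqref{eq:lif}, including $u(0)$. Let $\Pi$ be the number of $m$-tuples of spike patterns obtained as $\theta$ varies, and put $\Lambda=\log(mWT)$. Once the spikes before the event $(t,i)$ are fixed, $z_i(t)$ is a polynomial of degree at most $T+1$ in the $P_i$ parameters attached to neuron $i$. Here $\sum_iP_i=P$.

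\textbf{1. Unrolling.}
Apply \eqref{eq:warren} at each event in turn, to $m$ polynomials in $P_i$ variables. This gives
\begin{equation}\label{eq:unroll}
\log\Pi\le CWT\Lambda .
\end{equation}

\textbf{2. One procedure serves a whole class.}
Let $n\le T$ be a power of two. Fix a class from Lemma~\ref{lem:classes} and a point $\theta_0$ in it. For each input and each dyadic window $I$ of length $n$, take the procedure of Lemma~\ref{lem:rounds} for $\theta_0$, with all neurons in one group. It needs at most
\[
\rho=C\min\{W+\sqrt{Wn},\ W\tau\log^2T\}
\]
rounds. We regard its queries as labels $(i,\pi,t)$.

We claim that the procedure is correct, within $\rho$ rounds, for every $\theta$ in the class, when the queries are answered using the cuts of $\theta$. Let $(z,s)$ be a state that produces the pattern $\pi^*$ under $\theta$. The set $\Pat_I$ is the same for $\theta$ and $\theta_0$, and so is the order of the cuts of each neuron, including ties. Hence there is $z'\in\R^N$ such that
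\[
z'_i\ge h_i^\pi(t;\theta_0)\iff z_i\ge h_i^\pi(t;\theta)\qquad\text{for all }i\in[N],\ \pi\in\Pat_I,\ t\in I.
\]
By \eqref{eq:box}, the state $(z',s)$ produces $\pi^*$ under $\theta_0$. The procedure receives the same answers in both situations, which proves the claim.

\textbf{3. Counting answers.}
Process the $T/n$ windows in order. In each window, run the procedures for all $m$ inputs side by side, round by round. They need not be at the same event. The class and the earlier answers determine all spikes up to the start $t_0$ of the window, as well as the queries of the next round. Each query asks for the sign of $\beta_i^n(z_i(t_0)-h_i^\pi(t))$, which is then a fixed polynomial in $\theta$ of degree at most $T+1$.

A round has at most $2mNT(T+2)$ queries, so by \eqref{eq:warren} it has at most $2^{CW\Lambda}$ outcomes. Including the choice of the class,
\begin{equation}\label{eq:master}
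\log\Pi\le CW\big(W\min\{\sqrt n,\ \tau\log^3T\}+\log m\big)\log T+C\,\frac Tn\,\rho\,W\Lambda .
\end{equation}

\textbf{4. Choosing the window length.}
For $n=T$, \eqref{eq:master} gives $\log\Pi\le CW^2\tau\Lambda\log^3T$.

If $T\ge W^{3/2}$, let $n$ be the least power of two with $n\ge T/\sqrt W$. Then $W\le n\le T$, so $\rho\le C\sqrt{Wn}$. Both $W^2\sqrt n$ and $(T/n)\rho W$ are now at most $CW^{7/4}\sqrt T$, and so is $W\log T$. Hence $\log\Pi\le CW^{7/4}\sqrt T\Lambda$. If $T<W^{3/2}$, the same bound follows from \eqref{eq:unroll}. Altogether
\[
\log\Pi\le CB\Lambda,\qquad B=\min\{WT,\ W^{7/4}\sqrt T,\ W^2\tau\log^3T\}.
\]

\textbf{5. The decoder.}
For fixed spike patterns, the $m$ outputs are linear in $(V,V_0)$, so they give at most $(8em)^{N+1}$ labelings. If the inputs are shattered, then $m\le CB\log(mWT)$. Since $B\le WT$, this implies $m\le CB\log(WT)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
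(i) If $\beta_i=1$, then $z_i(t)$ depends on earlier spikes only through $\sum_{t'\le t}\sigma_i(t')\in\{0,\dots,T\}^{k_i}$. So every potential that can occur on the $m$ inputs is one of at most $mNT(T+1)^W$ fixed linear functions of $\theta$. Their signs determine all spikes. By \eqref{eq:warren}, $\log\Pi\le CW(W\log T+\log m)$.

(ii) Take $(u(t_0),s(t_0))$ as the state. After the first spike of neuron $i$ in a window, its potential no longer depends on $u_i(t_0)$ except through the spikes. Hence $s(t_0)$ and the first spike times determine the pattern, and $|\Pat_I|\le(2T+2)^N$. For a single neuron this is observed by \citet{yang}.

Whether an array belongs to $\Pat_I$ is decided by the order of each neuron's cuts up to its first spike and by the signs of $v_i(t)-\vartheta_i$ afterwards. These are the signs of at most $2NT^2$ polynomials in $\theta$ of degree at most $T+1$. The doubling in the proof of Lemma~\ref{lem:classes} therefore fixes $\Pat_{(0,T]}$ for all $m$ inputs, at a cost of $CW(W\log T+\log m)$ bits per window length. The signs of $v_i(t)-\vartheta_i$ along all patterns in these sets, starting from the actual $u(0)$, cost the same again and identify the actual patterns. Thus $\log\Pi\le CW(W\log T+\log m)\log T$.

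In both cases, shattering requires $m\le\log\Pi+(N+1)\log(8em)$, which gives the stated bounds.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Building blocks}\label{app:blocks}

The constructions use two leak values, $0$ and some $\beta\in(0,1)$. Time is divided into \emph{slots}. All timing is supplied by binary input channels.
\begin{itemize}
\item A \textbf{gate} is a neuron with leak parameter $0$. It computes a threshold function of its synaptic inputs.
\item A \textbf{register} is a neuron with leak parameter $\beta$, threshold $1$, bias $1-\beta$ and self-synapse $R_{ii}=\beta$. The self-synapse cancels the reset. By \eqref{eq:normal}, the register obeys $z(t)=\beta z(t-1)+(\text{other synaptic input})$ and emits $H(z(t))$.
\item A \textbf{latch} of a register has a binary clock channel. If the clock is on at time $t$, the latch takes the value of the register's spike at time $t-1$. Otherwise it keeps its previous value. Two AND gates and one OR gate implement this. We read the values $1$ and $0$ as the signs $\xi=+1$ and $\xi=-1$.
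\item A \textbf{port} is controlled by a latch and feeds a register. It consists of \emph{lines}, each with a binary input channel and a weight $w$. When the channel is on, the line adds $\xi w$ to the register, where $\xi$ is the sign in the latch. Two AND gates with outgoing weights $w$ and $-w$ implement a line.
\end{itemize}
We number the latches first, then the port gates, then the registers. The connections within a time step then form a strictly lower triangular matrix $F$.

Relative to a reference time $t_0$, the \emph{content} of a register is $\beta^{-(t-t_0)}z(t)$. It has the sign of $z(t)$ and changes only through synaptic input.

\paragraph{Unloading a register.}
Let $\alpha_1,\dots,\alpha_S>0$ have positive \emph{margin} $\min_j\big(\alpha_j-\sum_{j'>j}\alpha_{j'}\big)$. Suppose a register has content $\sum_j\xi_j\alpha_j$, up to some error, with unknown signs $\xi_j\in\{\pm1\}$. We use $S$ slots. At the first step of slot $j$ we clock the register's latch. During the slot an \emph{erase port}, controlled by this latch, subtracts $\alpha_j$ times the latched sign from the content, possibly with a further error.

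Suppose the accumulated error stays smaller than the margin. By induction on $j$, the content before slot $j$ is then $\sum_{j'\ge j}\xi_{j'}\alpha_{j'}$ up to this error, and the latch holds $\xi_j$ throughout slot $j$. At the end only the error remains. Other ports controlled by the same latch can use $\xi_j$ during slot $j$. None of the input signals depends on the signs $\xi_j$.

\paragraph{Producing a label.}
To output one chosen sign, we give the register a second latch and clock it only in the chosen slot. An output gate fires exactly when such a latch is on and an input channel marks the time $T$. We set $V_0=0$, give this gate the decoder weight $-a_T$, and give all other neurons the weight $0$. Then $H(f(x))=1$ if and only if the chosen sign is $-1$.

\subsection{A reader of constant size}\label{app:small}

We prove the lower bounds in Theorems~\ref{thm:mem} and~\ref{thm:regions} and the last statement of Theorem~\ref{thm:vc}.

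\begin{proof}
Let $n=\lfloor\min\{\tau,\sqrt{T-1}\}\rfloor\ge2$, $\beta=1-1/n$ and $\lambda=1/\beta$. Then $\lambda^n\le4$. A nonzero polynomial with coefficients in $\{-1,0,1\}$ has no rational root greater than $1$. So the set $\mathcal A_1$ of subset sums of $\lambda,\dots,\lambda^n$ has $2^n$ elements.

Given $\mathcal A_j$, let $d_j$ be its diameter. Divide its convex hull into $16$ equal intervals, and let $\mathcal A_{j+1}$ be the part of $\mathcal A_j$ in a most populated one. Then $|\mathcal A_j|\ge2^n/16^{j-1}>1$ for $j\le S:=\lceil n/4\rceil$. We obtain positive numbers
\[
d_j=\sum_{t=1}^ne_{j,t}\lambda^t,\qquad e_{j,t}\in\{-1,0,1\},\qquad d_{j+1}\le d_j/16 .
\]

Take one register, its latch, and an erase port with two lines of weights $\pm1$. Use the reference time $0$. Slot $j$ consists of the times $1+(j-1)n+t$ with $t\in[n]$, so all slots end by time $1+n^2\le T$. At the $t$-th step of slot $j$, the input switches on the line of weight $-e_{j,t}$, or no line if $e_{j,t}=0$. The port then subtracts exactly $\alpha_j=\lambda^{1+(j-1)n}d_j$ times the latched sign from the content.

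Since $\alpha_{j+1}\le\alpha_j/4$, the margin is positive. This network of constant size therefore unloads each of the $2^S$ initial contents $\sum_j\xi_j\alpha_j$, and they produce distinct spike patterns. Note that $S\ge c\min\{\sqrt T,\tau\}$.

For Theorem~\ref{thm:mem}, take $\lfloor cW\rfloor$ copies with independent initial contents. For Theorem~\ref{thm:regions}, start one copy with content $0$. Let the encoder feed the data point to the register at time $1$ and supply the fixed binary signals on the other channels. This encoder is affine. For the last statement of Theorem~\ref{thm:vc}, take $\lfloor cW\rfloor$ copies with a common output gate, and use one input for each pair of a copy and a slot. The initial potentials can be chosen to realize any labeling of these $\lfloor cW\rfloor S$ binary inputs.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:vc}}\label{app:large}

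We first show that a port can write any number, with a precision proportional to the product of its width and the slot length.

\begin{lemma}[Writing a number]\label{lem:write}
Let $q\ge2$ and $k,\ell\ge1$ be integers, and let $\beta=1-1/q$. There is a port with $O(k\log(q\ell))$ lines with the following property. For every $y\in[-1,1]$, some binary signal of $\ell$ steps contributes $\xi y'$ to the potential $z$ at the last of these steps. Here $\xi$ is the latched sign, $y'$ depends only on the signal, and $|y'-y|\le2^{-k\ell}$.
\end{lemma}

\begin{proof}
Suppose we add $c_j/q$ at $j$ steps before the last step, for $0\le j<\ell$. The total contribution is
\begin{equation}\label{eq:digits}
\frac1q\sum_{j=0}^{\ell-1}c_j\beta^j=q^{-\ell}\sum_{j=0}^{\ell-1}c_j(q-1)^jq^{\ell-1-j}.
\end{equation}
Since $q-1$ is invertible modulo $q$, we can choose $c_{\ell-1},c_{\ell-2},\dots,c_0\in\{0,\dots,q-1\}$ in turn so that the sum on the right has any prescribed residue modulo $q^\ell$. The value of \eqref{eq:digits} then lies in $[0,\ell]$, and adding $q$ to $c_0$ increases it by $1$. So every multiple of $q^{-\ell}$ in $[-1,1]$ has the form \eqref{eq:digits} with integers $|c_j|\le2q\ell$.

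Truncating the expansion of $|y|$ in base $q^\ell$ gives such multiples $y_0,\dots,y_{k-1}$ with $|y-\sum_pq^{-p\ell}y_p|\le q^{-k\ell}$. Write the digits $c_j$ of each $y_p$ in binary. Lines with the weights $\pm2^hq^{-p\ell-1}$, for $0\le p<k$ and $0\le h\le\log(2q\ell)$, then suffice.
\end{proof}

\begin{proposition}\label{prop:large}
Let $g,n,J\ge1$ be integers, let $q=\max\{n,2\}$, and let $T\ge3gn(n+g)$. Some architecture of size at most $J+C_1g^2\log T$, with $C_1$ an absolute constant, shatters $Jg^2n$ inputs of length $T$. It uses only the leak parameters $0$ and $\beta=1-1/q$.
\end{proposition}

\begin{proof}
Put $K=g^2n$. We store $K$ arbitrary signs $\xi_{p,l,j}$, with $p,l\in[g]$ and $j\in[n]$, in a single input weight. We then build a network of size $O(g^2\log T)$ that recovers all of them. The $n$ signs with given $p$ and $l$ form the \emph{block} $(p,l)$.

\textbf{1. Timing.}
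A \emph{short slot} has $\ell=\lceil n/g\rceil$ steps and a \emph{long slot} has $L=g\ell$ steps. Thus $\max\{n,g\}\le L\le n+g$. There are $g$ phases, each with three stages of $nL$ steps. The first two stages consist of $n$ long slots each, and the third consists of $gn$ short slots. The total time is $3gnL\le T$.

Contents are taken relative to the start of the current phase. When a new phase begins, all contents, including their errors, are multiplied by $\kappa=\beta^{3nL}$. Since $\beta^n\ge1/4$, we have $2^{-6L}\le\kappa<1$.

Adding $y\in[-1,1]$ to a content means adding $y$ times a known factor in $[\kappa,1]$ to the potential. By Lemma~\ref{lem:write}, a port can do this in any slot of length $\ell'\in\{\ell,L\}$, with error at most $\delta$, if it has size
\begin{equation}\label{eq:portsize}
O\Big(\Big\lceil\frac{6L+\log(1/\delta)}{\ell'}\Big\rceil\log T\Big).
\end{equation}
We use the two tolerances
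\[
\varepsilon=\frac{\kappa\,4^{-n}}{10K},\qquad\eta=\frac{4^{-gn}}{10K}.
\]
They satisfy $\log(1/\varepsilon)=O(L)$ and $\log(1/\eta)=O(gL)$.

\textbf{2. Architecture.}
There is one \emph{reader} register, and there are \emph{storage} registers $\St_{e,l}$ and $\St'_{e,l}$ for $e,l\in[g]$. Each has a latch and initial content $0$. The ports are as follows, with sizes given by \eqref{eq:portsize}.
\begin{enumerate}
\item[(a)] Each storage register has an erase port. The latch of $\St_{e,l}$ controls a port into $\St'_{e,l}$, and for $e<g$ the latch of $\St'_{e,l}$ controls a port into $\St_{e+1,l}$. These $O(g^2)$ ports use long slots and tolerance $\varepsilon$. Each has size $O(\log T)$.
\item[(b)] The reader has an erase port with short slots and tolerance $\eta$. It has size $O(g^2\log T)$.
\item[(c)] The reader's latch controls a port into each $\St_{1,l}$, with short slots and tolerance $\varepsilon$. Each of these $g$ ports has size $O(g\log T)$.
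\item[(d)] The latch of $\St_{e,l}$ controls a \emph{cancelling port} into the reader. It is a copy of the port used in (a), with all line weights multiplied by $-\eta^{-e}4^{-(l-1)n}$.
\end{enumerate}
The total size is $O(g^2\log T)$.

\textbf{3. Encoding the signs.}
In slot $j$ of the first stage, every active cancelling port receives one fixed signal, namely that for adding $4^{-j}$. With unscaled weights, this signal would add exactly $d_j$ times the latched sign to the content, where $|d_j-4^{-j}|\le\varepsilon$. The number $d_j$ does not depend on the port or on the phase. We define the stored weight in terms of these exact values:
\[
\alpha_{l,j}=4^{-(l-1)n}d_j,\qquad Y_p=\sum_{l,j}\xi_{p,l,j}\,\alpha_{l,j},\qquad w=\sum_{p=1}^g\eta^{p-1}Y_p .
\]
In lexicographic order, the $\nu$-th of the $gn$ numbers $\alpha_{l,j}$ lies in $[0.9\cdot4^{-\nu},\,1.1\cdot4^{-\nu}]$. Hence $|Y_p|\le1$, and the margin of these numbers is at least $(0.9-1.1/3)\,4^{-gn}>4^{-gn}/2$.

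A real-valued input channel feeds the reader with weight $w$. It carries $\beta\eta^{1-p}$ at the first step of phase $p$, and $0$ at all other steps. This adds
\begin{equation}\label{eq:inject}
\eta^{1-p}w=\sum_{e=1}^{p-1}\eta^{-e}Y_{p-e}+Y_p+\gamma_p,\qquad|\gamma_p|\le2\eta,
\end{equation}
to the reader's content.

\textbf{4. One phase.}
We first describe the run up to errors. The invariant at the start of phase $p$ is that, for all $e<p$ and all $l$, the register $\St_{e,l}$ has content $\kappa\sum_j\xi_{p-e,l,j}4^{-j}$, and all other registers have content $0$. This holds for $p=1$. Ports that are not mentioned in a stage receive no signal.

\emph{Stage 1.} Unload all $\St_{e,l}$ with $e<p$ in parallel, using the amounts $\kappa4^{-j}$. In slot $j$, the latched sign $\xi_{p-e,l,j}$ is written into $\St'_{e,l}$ with amount $4^{-j}$, and it also drives the cancelling port. Together the cancelling ports add exactly
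\[
-\sum_{e<p}\sum_{l,j}\eta^{-e}4^{-(l-1)n}d_j\,\xi_{p-e,l,j}=-\sum_{e<p}\eta^{-e}Y_{p-e}
\]
to the reader. By \eqref{eq:inject}, its content is now $Y_p$, where we count $\gamma_p$ as an error.

\emph{Stage 2.} Unload all $\St'_{e,l}$ with $e<p$ in parallel. Write their signs, with amounts $4^{-j}$, into the registers $\St_{e+1,l}$, which are empty by now.

\emph{Stage 3.} Unload the reader, using the amounts $\alpha_{l,j}$. In the short slot $(l,j)$ its latch holds $\xi_{p,l,j}$. This sign is written into $\St_{1,l}$ with amount $4^{-j}$.

Now $\St_{e,l}$ holds the block $(p+1-e,l)$ for all $e\le p$, and the other registers are empty. The change of phase contributes the factor $\kappa$ and restores the invariant.

\textbf{5. Errors.}
We argue by induction over the slots, assuming that all signs latched so far were correct. A storage register undergoes at most $2n$ port operations per phase. Its accumulated error is therefore at most $2gn\varepsilon\le\kappa4^{-n}/5$, while its margin is at least $\frac23\kappa4^{-n}$.

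The cancelling ports cause no error at all, because they use only the latched signs and the exact values $d_j$. So the reader's error grows by at most $2\eta$ per phase through $\gamma_p$, and by at most $\eta$ per short slot. It never exceeds $3K\eta<4^{-gn}/2$, which is below the reader's margin. Hence the signs latched in the next slot are correct as well.

\textbf{6. Shattering.}
Give the reader $J$ real-valued input channels with weights $w_1,\dots,w_J$, each encoding $K$ signs as in Step~3. For each $(\iota,p,l,j)\in[J]\times[g]\times[g]\times[n]$, define an input sequence as follows. It carries the binary signals described above, it uses only the $\iota$-th real-valued channel, and it selects the reader's sign in the short slot $(l,j)$ of phase $p$ as the label, as in Appendix~\ref{app:blocks}. These $JK$ inputs do not depend on the stored signs. Every labeling of them is realized by a suitable choice of $w_1,\dots,w_J$.
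\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:vc}]
Let $M=W\min\{T,W^{3/4}\sqrt T,W\tau\}$. If $W<2C_1\log T$, then Appendix~\ref{app:small} gives
\[
\VC(W,T,\tau)\ge cW\min\{\sqrt T,\tau\}\ge cM/W\ge cM/\log T .
\]
Otherwise choose
\[
J=\lfloor W/2\rfloor,\qquad
g=\Big\lfloor\min\Big\{\frac{W}{2C_1\log T},\ \frac T6\Big\}^{1/2}\Big\rfloor,\qquad
n=\Big\lfloor\min\Big\{\tau,\ \sqrt{\frac T{6g}},\ \frac T{6g^2}\Big\}\Big\rfloor .
\]
Then $g,n\ge1$, $\max\{n,2\}\le\tau$ and $3gn(n+g)\le T$. Proposition~\ref{prop:large} gives an architecture of size at most $W$, with time constants at most $\tau$, that shatters
\[
Jg^2n\ge cW\min\{g^2\tau,\ g^{3/2}\sqrt T,\ T\}
\]
inputs. By the choice of $g$, we have $g^2\ge cT$ or $g^2\ge cW/\log T$. In the first case the right-hand side is at least $cWT\ge cM$. In the second case it is at least $cM/\log T$.
\end{proof}

\end{document}
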